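\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb, amsmath, amsthm, cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exam}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{On the Many-User Capacity of Unsynchronized Multiple-Access in Queue-Length Sensitive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

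\begin{document}
\maketitle

\begin{abstract}
We study $K$ users who share one server. Their symbols pass through a channel whose quality is nonincreasing in the queue-length found on arrival, and constant beyond some length. The users have no common clock and no feedback. Each chooses an arbitrary stationary dispatch process, independently of its message and of the other users, subject to stability. The decoders know the queue-lengths. Earlier work evaluated this system for given renewal dispatch processes; here the dispatch processes are optimized.

Let $C^*$ be the single-user $\M/\GI/1$ capacity at its best load. For every service distribution with finite mean, we prove that all rate vectors with sum at most $C^*$ are achievable, and that no sum rate exceeds $C^*$ by more than a constant times the largest user's share of it. The sum capacity at equal rates is therefore $C^*+O(1/K)$. The converse rests on a universal inequality: with independent stationary sources, each carrying at most a fraction $w$ of the traffic, an arrival finds $n$ or more jobs with probability at least $1-7n^2w$ times the $\M/\GI/1$ value. For deterministic service we find the equal-rate capacity exactly for every $K$, and show that no service distribution with the same mean does better. For exponential service we give inner and outer bounds whose gap, at total loads bounded away from one, is exponentially small in the reciprocal of the largest individual load.
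\end{abstract}

\section{Introduction}
A shared server often becomes less accurate as its backlog grows. An access point with a crowded buffer stores coarser versions of packets, and an overloaded crowd worker makes more mistakes. Chatterjee, Seo, and Varshney \cite{ChatterjeeSV2017} modeled such a server as a channel whose noise is modulated by the queue-length. Each job sent into this system is one more channel use, but it also adds noise to other jobs. Deciding when to send is thus part of the design of the code.

Seo, Chatterjee, and Varshney \cite{SeoCV2019} introduced the multiple-access version. For given renewal dispatch processes, they expressed each user's capacity through the queue-length seen by its arrivals. They also showed that with many sparse users the sum capacity approaches that of a single-user $\M/\GI/1$ queue. They optimized the dispatch process only for one user, an exponential server, and renewal arrivals. In the multiuser system, the $\M/\GI/1$ value was therefore known to be achievable, but it was not known to be a limit on what the users can do.

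Users with a common clock can take turns and act as one user. We consider users without one, such as independent calls at a base station or independent requesters on a crowdsourcing platform. Nothing forces these users to be sparse or renewal. They may send long trains of evenly spaced jobs, send bursts, or follow designed protocol sequences as on the collision channel \cite{MasseyM1985}. The superposition then need not be close to Poisson, however many users there are. Moreover, the damage to a job saturates once the queue is long, so it is conceivable that concentrating the congestion in a few intervals would help.

We show that with many users none of these strategies beats Poisson dispatch. We model the lack of a clock and of feedback by independent stationary dispatch processes that do not depend on the messages. We assume that the queue is stable, that the decoders know the queue-lengths, and that channel quality is nonincreasing in the queue-length and constant from some length $B$ on. Let $\mu$ be the service rate, $\cmax$ the capacity of the channel at an empty queue, and $C^*$ the single-user $\M/\GI/1$ capacity per unit time at its best load. The results are as follows.
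\begin{enumerate}
\item For every service distribution with finite mean, all rate vectors with $\sum_k R_k\le C^*$ are achievable, and every nonzero achievable vector satisfies
\begin{align*}
\sum_k R_k \le C^* + 7B^2\mu\,\cmax\,\frac{\max_k R_k}{\sum_k R_k}
\end{align*}
(Thm.~\ref{thm:region}). Thus, when no user holds a substantial share, the capacity region is asymptotically a simplex. The order of the error term is best possible.

\item For deterministic service and every $K$, we find the exact sum capacity at equal rates. We also find the whole capacity region when each user may dispatch at rate at most $\mu/K$. In both cases no other service distribution with the same mean does better (Thm.~\ref{thm:det}).

\item For exponential service we give an explicit outer bound. At total loads bounded away from one, periodic dispatch meets it up to a term exponentially small in the reciprocal of the largest individual load (Thm.~\ref{thm:exp}).
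\end{enumerate}

The first result follows from an inequality about queues alone (Thm.~\ref{thm:poisson}): a superposition of many small independent stationary sources cannot have queue-length tail probabilities appreciably below those of the $\M/\GI/1$ queue. It needs no sparsity, mixing, or higher moments, and it is uniform in the load and in the service distribution. As a by-product, Poisson cluster inputs, including linear Hawkes inputs, give a queue-length stochastically at least as large as Poisson input of the same rate (Cor.~\ref{cor:id}).

In information theory, the closest precedent is the collision channel without feedback of Massey and Mathys \cite{MasseyM1985}. Its symmetric capacity $(1-1/K)^{K-1}$ decreases to the Poisson value $1/e$. Representing asynchronism by independent stationary inputs is an idea from that work and from \cite{Verdu1989}. The difficulty in our setting is that a queue has unbounded memory, so a job interferes with later jobs, including those of its own sender. As in \cite{ChatterjeeSV2017, SeoCV2019}, and unlike timing channels \cite{AnantharamV1996}, dispatch times carry no message. Related single-user channels with waiting-time dependent noise are studied in \cite{MandayamJC2020}.

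In queueing theory, Poisson limit theorems for superpositions \cite{Grigelionis1963, CaoR2002} describe sparse or rescaled sources, whereas a converse must cover all sources. Classical extremal results say that regular arrivals minimize mean delay \cite{Hajek1983}, and that randomly modulating a Poisson rate increases it \cite{Rolski1981}. These results, like the convex comparisons of cluster processes in \cite{BlaszczyszynY2009}, concern convex costs. They do not apply to a bounded cost such as lost capacity. Comparisons with Poisson input in the usual stochastic order are known for renewal input with an aging property \cite{Miyazawa1976}, and for ruin probabilities under monotone Markov modulation \cite{AsmussenFRS1995}. From this line of work (see also \cite{FrankenKAS1982}) we take the idea of combining a conservation law with an inequality between arrival averages and time averages. The new ingredients are an induction over subsets of users and a queue-length recursion that preserves inequalities for every service distribution. Finally, the distribution of a queue with periodic sources and deterministic service is classical \cite{NorrosRSV1991, OttS1991, Hajek1994}. What we add is its extremality among all independent stationary sources and all service distributions with the same mean.

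Sec.~\ref{sec:model} sets up the queue and the channel. Sec.~\ref{sec:many} proves the Poisson bound and the many-user capacity theorem. Sec.~\ref{sec:finite} treats a fixed number of users, and Sec.~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{Point Processes and Queue States}
\begin{defi}
A \emph{source} of rate $\lambda_k\in(0,\infty)$ is a stationary simple point process $\Phi_k$ on $\mathbb{R}$ such that $\Phi_k([-t,0))/t\to\lambda_k$ almost surely as $t\to\infty$. It is \emph{periodic} if its points are spaced $1/\lambda_k$ apart with a uniformly random phase.
\end{defi}
By the ergodic theorem, a source has mean intensity $\lambda_k$. Every simple stationary ergodic point process of finite positive intensity is a source. So is an independent thinning of a source.

Let $\Phi_1,\ldots,\Phi_K$ be independent sources. Almost surely they have no common points. Each point is a job for a single first come, first served server with unlimited waiting room. Service times are positive, i.i.d., and independent of the sources. A generic service time $S$ has mean $1/\mu<\infty$ and tail $\bar F(y):=\Prob[S>y]$. Put
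\begin{align*}
\lambda:=\sum_k\lambda_k,\qquad \rho_k:=\lambda_k/\mu,\qquad \rho:=\lambda/\mu,
\end{align*}
and assume $\rho<1$. For $A\subset[K]:=\{1,\ldots,K\}$, \emph{system $A$} is the stationary queue fed only by the users in $A$. We write $A\setminus k$ for $A\setminus\{k\}$ and $-k$ for $[K]\setminus\{k\}$.

At time $t$, number the jobs that arrived strictly before $t$ backward, so that job $1$ is the most recent. Let $0<\tau_1<\tau_2<\cdots$ be their ages and $S_1,S_2,\ldots$ their service times. By Loynes' construction \cite{Loynes1962}, job $j$ starts service at time $t+s_j$, where
\begin{align}
s_j=\sup_{m\ge j}\,\bigl(S_{j+1}+\cdots+S_m-\tau_m\bigr)=\max\{-\tau_j,\ s_{j+1}+S_{j+1}\}. \label{eq:start}
\end{align}
Since $\rho<1$, these values are finite and $s_j\to-\infty$. For $A=\emptyset$ we set $\tau_j=\infty$ and $s_j=-\infty$. With $s^-:=\max\{-s,0\}$, the unfinished work of job $j$ and the queue-length (including the job in service) are
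\begin{align*}
x_j:=(S_j-s_j^-)^+,\qquad Q:=\#\{j\ge1: x_j>0\}.
\end{align*}
It follows from \eqref{eq:start} that for $j\ge1$,
\begin{align}
\{Q\ge j\}=\{x_j>0\},\qquad \{Q\ge j+1\}=\{s_j>0\}. \label{eq:events}
\end{align}
We will often use that $s_j$ depends only on the arrival epochs and on $(S_i)_{i>j}$, so that $S_j$ is independent of $s_j$.

A \emph{state variable} is a function of $(s_j,S_j)_{j\ge1}$. Its value at an arrival epoch is the value found by the arriving job, whose own service time we denote by $x_0$. We write $\Prob^A,\E^A$ for the law of the state of system $A$ at a fixed time, and $Q^A$ for its queue-length at a fixed time. Sums over arrivals in system $A$ are denoted by
\begin{align*}
\Lambda_k^A[f]:=\E\sum_{t\in\Phi_k\cap[0,1)}f(t)\quad(k\in A),\qquad \Lambda^A[f]:=\sum_{k\in A}\Lambda^A_k[f],
\end{align*}
where an event stands for its indicator. The queue-length $\hat Q_k$ found by a typical job of user $k$ in the full system has the law
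\begin{align*}
\Prob[\hat Q_k\ge n]=\Lambda_k^{[K]}[Q\ge n]/\lambda_k .
\end{align*}
We write $Q^*_\lambda$ for the stationary queue-length of the $\M/\GI/1$ queue with arrival rate $\lambda$ and the same service distribution. With Poisson input, arrivals see time averages \cite{Wolff1982}.

We also need the rate conservation law \cite{Miyazawa1994}. Let $\xi$ be a finite nonnegative state variable of system $A$ that is $1$-Lipschitz in time between arrivals and jumps by $\Delta\xi$ at an arrival. If $\Lambda^A[|\Delta\xi|]<\infty$, then
\begin{align}
\Lambda^A[\Delta\xi]=-\E\int_0^1\xi'(t)\,dt. \label{eq:rcl}
\end{align}
Indeed, $\xi(1)-\xi(0)$ is the sum of the jumps and the integral of $\xi'$, so it is integrable. By stationarity, $\min\{\xi(1),a\}-\min\{\xi(0),a\}$ has mean zero. Letting $a\to\infty$ gives \eqref{eq:rcl} by dominated convergence.

\subsection{System Model}
The channel is that of \cite{SeoCV2019}. Each job carries a symbol from a finite alphabet $\mathcal{X}$. If the job finds queue-length $q$, its symbol passes through a channel $W_q$ with finite output alphabet $\mathcal{Y}$. Given the arrival and service times, the channels act independently. Let $I(P,W)$ be the mutual information, in bits, of channel $W$ with input distribution $P$. We assume throughout:
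\begin{itemize}
\item[(C1)] For every $P$, $I(P,W_q)$ is nonincreasing in $q$.
\item[(C2)] There is an integer $B\ge1$ such that $I(P,W_q)=I(P,W_B)$ for all $P$ and all $q\ge B$.
\end{itemize}
Condition (C1) holds whenever $W_{q+1}$ is a degraded version of $W_q$. Condition (C2) follows from (C1) if there are only finitely many distinct channels, as assumed in \cite{SeoCV2019}. The channels need not share a capacity-achieving input.

\begin{defi}\label{def:scheme}
In an \emph{unsynchronized scheme}, user $k$ has private randomness $\omega_k$ and a message $M_k$ uniform on a finite set $\mathcal{M}_k$. All of these are independent of each other and of the service times. The variable $\omega_k$ determines a source $\Phi_k$ and a block of $n_k$ consecutive jobs of $\Phi_k$. The rates satisfy $\sum_k\lambda_k<\mu$. Encoder $k$ maps $(M_k,\omega_k)$ to the symbols of its block. Decoder $k$ observes the outputs of these jobs and the queue-lengths they found. The rate of user $k$ is
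\begin{align*}
\frac{\lambda_k}{n_k}\log|\mathcal{M}_k|\quad\textrm{[bits/time]}.
\end{align*}
A vector $\bR\in\mathbb{R}_+^K$ is \emph{achievable} if for every $\eta>0$ some scheme has rates at least $R_k-\eta$ and error probabilities at most $\eta$. The \emph{capacity region} is the (closed) set of achievable vectors. The \emph{symmetric capacity} $C_K$ is the largest $KR$ such that $(R,\ldots,R)$ is achievable.
\end{defi}
Jobs outside the block carry other codewords, and they load the queue in the same way. The decoders can compute the queue-lengths from arrival and departure times, which they are given in \cite{SeoCV2019}. The sources may change with $K$ and with the block length.

\begin{remark}
Suppose that, as in \cite{MasseyM1985}, each user repeats a deterministic timetable on its own clock, and the code must work for all clock offsets. Then it works when the offsets are independent and uniform over the periods of the timetables, and this turns the timetables into independent sources. So our converses cover that model too. Our achievable schemes use privately randomized stationary sources, on which clock offsets have no effect.
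\end{remark}

For a random queue-length $Q$, define
\begin{align*}
c(Q):=\max_P\E\,[I(P,W_Q)]\quad\textrm{[bits/sym]},\qquad \cmax:=\max_P I(P,W_0).
\end{align*}
The differences $\delta_n(P):=I(P,W_{n-1})-I(P,W_n)$ are nonnegative and sum to at most $\cmax$, and
\begin{align}
\E\,[I(P,W_Q)]=I(P,W_0)-\sum_{n=1}^B\delta_n(P)\,\Prob[Q\ge n]. \label{eq:parts}
\end{align}
Hence, for $\eta\ge0$,
\begin{align}
\Prob[Q\ge n]\ge\Prob[Q'\ge n]-\eta\ \textrm{ for } 1\le n\le B\quad\Longrightarrow\quad c(Q)\le c(Q')+\eta\,\cmax. \label{eq:compare}
\end{align}

\section{Many Users: $\sum_k\G_k/\GI/1$ Queues}\label{sec:many}
\subsection{Coding Theorem for Unsynchronized Users}
A user can arrange to avoid its own earlier jobs, but it cannot arrange to avoid those of the others. The first lemma makes this precise. Call a nonnegative state variable \emph{increasing} if it is nondecreasing in every $s_j$ for fixed $S_1,S_2,\ldots$. Examples are $(x_n-y)^+$ and the indicators of $\{x_n>y\}$ and $\{Q\ge n\}$, for $n\ge1$.

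\begin{lem}\label{lem:mono}
Let $f$ be increasing. The conditional mean of $f(t)$ given the arrival epochs does not decrease when arrivals are added. Consequently, for $k\in A$ and $A'\subset A$,
\begin{align}
\Lambda_k^A[f]&\ge\lambda_k\,\E^{A\setminus k}[f], \label{eq:others}\\
\Lambda^A[f]&\ge\Lambda^{A'}[f]. \label{eq:subset}
\end{align}
\end{lem}
\begin{IEEEproof}
Given the epochs, $S_1,S_2,\ldots$ are i.i.d. So we may compare two sets of epochs by assigning the same service time $S_j$ to the $j$th most recent job of each. Adding arrivals can only decrease each $\tau_m$, and by \eqref{eq:start} it can only increase each $s_j$. This proves the first claim.

Let $g^A(t)$ be the conditional mean of $f(t)$ in system $A$. Then $g^A\ge g^{A'}\ge0$, and summing over arrivals gives \eqref{eq:subset}. Also,
\begin{align*}
\Lambda_k^A[f]\ge\E\sum_{t\in\Phi_k\cap[0,1)}g^{A\setminus k}(t)=\lambda_k\,\E^{A\setminus k}[f],
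\end{align*}
because $g^{A\setminus k}$ is stationary and independent of $\Phi_k$.
\end{IEEEproof}

\begin{prop}\label{prop:coding}
\begin{enumerate}
\item[(a)] The capacity region lies in the closure of the set of $\bR$ such that, for some independent sources with $\lambda<\mu$,
\begin{align}
R_k\le\lambda_k\,c(Q^{-k})\quad\textrm{for all }k. \label{eq:outer}
\end{align}
\item[(b)] If independent sources with $\lambda<\mu$ are jointly ergodic, then $\bigl(\lambda_k\,c(\hat Q_k)\bigr)_{k\in[K]}$ is achievable using these sources.
\end{enumerate}
If the dispatch rates of the schemes are restricted, (a) holds with the same restriction.
\end{prop}
\begin{IEEEproof}
See App.~\ref{app:coding}. Part (b) is essentially \cite[Thm.~2]{SeoCV2019}.
\end{IEEEproof}

\subsection{Poisson Lower Bound}
By Prop.~\ref{prop:coding}, a converse needs a lower bound on $Q^{-k}$ that is valid for all sources. With general service times, the tail probabilities of $Q$ do not satisfy a closed recursion. We therefore also track the unfinished work $x_Q$ of the job in service. For $n\ge1$ and $y\ge0$, let
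\begin{align*}
J_n^A(y):=\Prob^A[Q\ge n,\ x_Q>y],\qquad\textrm{so that}\qquad J_n^A(0)=\Prob[Q^A\ge n].
\end{align*}

\begin{lem}\label{lem:balance}
For all $A$ and $y\ge0$,
\begin{align}
J_{n+1}^A(y)&=\Lambda^A[(x_n-y)^+]=\int_y^\infty\Lambda^A[x_n>v]\,dv, && n\ge0, \label{eq:flow}\\
\Prob^A[x_n>y]&=J_n^A(y)-J_{n+1}^A(y)+\bar F(y)\,J_{n+1}^A(0), && n\ge1. \label{eq:split}
\end{align}
\end{lem}
\begin{IEEEproof}
Take $\xi=\sum_{j\ge n+1}(x_j-y)^+$. Between arrivals, $\xi$ decreases at unit rate when $Q\ge n+1$ and $x_Q>y$, and it is constant otherwise. An arrival raises every index by one, so $\Delta\xi=(x_n-y)^+$. This jump is at most a service time, so $\Lambda^A[\Delta\xi]\le\lambda/\mu$. Now \eqref{eq:rcl} gives \eqref{eq:flow}.

The event $\{x_n>y\}$ is the disjoint union of $\{Q=n,\ x_Q>y\}$ and $\{Q\ge n+1,\ S_n>y\}$. By \eqref{eq:events}, the event $\{Q\ge n+1\}$ is independent of $S_n$. This gives \eqref{eq:split}.
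\end{IEEEproof}

Together, Lems.~\ref{lem:mono} and \ref{lem:balance} bound each system from below by the systems with one user fewer. The resulting inequality has the form of the $\M/\GI/1$ balance equation, except that each application uses up one user. Reaching level $n$ takes $O(n)$ applications on average. The loss is then the birthday probability that $O(n)$ randomly drawn users are not all distinct.

\begin{thm}\label{thm:poisson}
Consider any independent sources with total rate $\lambda<\mu$ and any service distribution with mean $1/\mu$. Let $w:=\max_j\lambda_j/\lambda$. Then, for every user $k$ and every $n\ge1$,
\begin{align*}
\Prob[\hat Q_k\ge n]\ \ge\ \Prob[Q^{-k}\ge n]\ \ge\ (1-7n^2w)\,\Prob[Q^*_\lambda\ge n].
\end{align*}
\end{thm}
\begin{IEEEproof}
The first inequality is \eqref{eq:others}. For the second, see App.~\ref{app:poisson}.
\end{IEEEproof}

\begin{cor}[Infinitely divisible input]\label{cor:id}
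Let $\Phi$ be a source of rate $\lambda<\mu$ that, for every $K$, has the law of a superposition of $K$ i.i.d.\ sources. Then its queue-length, both at a fixed time and as found by arrivals, is stochastically at least $Q^*_\lambda$.
\end{cor}
\begin{IEEEproof}
By Lem.~\ref{lem:mono}, both queue-lengths stochastically dominate $Q^{-1}$. Apply Thm.~\ref{thm:poisson} with $w=1/K$ and let $K\to\infty$.
\end{IEEEproof}
The hypothesis holds for every simple stationary Poisson cluster process of rate $\lambda<\mu$, as one sees by splitting the cluster centers into $K$ independent Poisson processes. In particular it holds for stationary linear Hawkes processes.

\subsection{Capacity Region}
Define the $\M/\GI/1$ capacity at the best load,
\begin{align*}
C^*:=\sup_{0<\lambda<\mu}\lambda\,c(Q^*_\lambda)\quad\textrm{[bits/time]}.
\end{align*}
It can be computed from the Pollaczek--Khinchine formula, as in \cite[Cor.~2]{SeoCV2019}. The following is our main result.

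\begin{thm}\label{thm:region}
Assume (C1) and (C2). For every $K$ and every service distribution with mean $1/\mu$, all $\bR\in\mathbb{R}_+^K$ with $\sum_kR_k\le C^*$ are achievable. Conversely, every achievable $\bR\ne0$ satisfies
\begin{align}
\sum_kR_k\le C^*+7B^2\mu\,\cmax\,\frac{\max_kR_k}{\sum_kR_k}. \label{eq:main}
\end{align}
In particular,
\begin{align*}
C^*\le C_K\le C^*+\frac{7B^2\mu\,\cmax}{K}.
\end{align*}
\end{thm}
\begin{IEEEproof}
Independent Poisson sources are jointly ergodic, and with them each $\hat Q_k$ has the law of $Q^*_\lambda$. By Prop.~\ref{prop:coding}(b), $(\lambda_kc(Q^*_\lambda))_k$ is achievable for every $\lambda<\mu$ and every split of $\lambda$ into positive rates. Taking the closure proves achievability.

Inequality \eqref{eq:main} is preserved under nonzero limits. So by Prop.~\ref{prop:coding}(a) it suffices to prove it for $\bR\ne0$ satisfying \eqref{eq:outer}. Put $R_\Sigma:=\sum_kR_k$ and $\sigma:=\max_kR_k/R_\Sigma\ge1/K$.

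A user with a small information rate may still have a large dispatch rate, so we first thin the fast users. For $a>0$ let $\lambda(a):=\sum_k\min\{\lambda_k,a\}$. The ratio $a/\lambda(a)$ is continuous, equals $1/K$ at $a=\min_k\lambda_k$, and tends to infinity with $a$. Choose $a\ge\min_k\lambda_k$ with $a/\lambda(a)=\sigma$, and thin each source independently to rate $\min\{\lambda_k,a\}$. The thinned sources have total rate $\lambda(a)$ and $w\le\sigma$. By Lem.~\ref{lem:mono}, thinning makes each $Q^{-k}$ stochastically smaller. Thm.~\ref{thm:poisson} and \eqref{eq:compare} therefore give, for the original sources and all $k$,
\begin{align*}
c(Q^{-k})\le\gamma:=c(Q^*_{\lambda(a)})+7B^2\sigma\,\cmax.
\end{align*}

Suppose that $\gamma':=R_\Sigma/\lambda(a)$ exceeds $\gamma$. Then $R_k<\lambda_k\gamma'$ by \eqref{eq:outer}, and $R_k\le\sigma R_\Sigma=a\gamma'$. Hence $R_k\le\min\{\lambda_k,a\}\gamma'$ for all $k$, with strict inequality for the user of smallest dispatch rate. Summing gives $R_\Sigma<\lambda(a)\gamma'=R_\Sigma$, a contradiction. Thus
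\begin{align*}
R_\Sigma\le\lambda(a)\gamma\le C^*+7B^2\sigma\mu\,\cmax,
\end{align*}
which is \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The limit $C_K\to C^*$ holds under (C1) alone. Prop.~\ref{prop:coding} does not use (C2), and replacing $W_q$ by $W_{\min\{q,B\}}$ can only increase the right side of \eqref{eq:outer}. This replacement increases $C^*$ by at most $\mu\sup_P[I(P,W_B)-\inf_qI(P,W_q)]$. That quantity vanishes as $B\to\infty$, because the functions $P\mapsto I(P,W_q)$ are equicontinuous on the simplex.
\end{remark}

\section{Finitely Many Users: Optimization of Capacity}\label{sec:finite}
With finitely many users, there is something to gain from each user avoiding its own jobs. This section computes that gain for deterministic and exponential servers.

Let $\Delta_K$ be the set of load vectors $\brho=(\rho_1,\ldots,\rho_K)\in\mathbb{R}_+^K$ with $\sum_k\rho_k\le1$. Given $\brho\in\Delta_K$ and $A\subset[K]$, draw i.i.d.\ labels, each equal to $k\in A$ with probability $\rho_k$ and blank otherwise. Let $N_A$ be the number of draws before the first label that is blank or repeated. Then
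\begin{align}
\Prob[N_A\ge m]=m!\sum_{A'\subset A,\ |A'|=m}\ \prod_{k\in A'}\rho_k. \label{eq:N}
\end{align}
Let $Z_A:=U_1+\cdots+U_{N_A}$, where the $U_i$ are i.i.d.\ uniform on $(0,1)$ and independent of $N_A$. From \eqref{eq:N}, for $m\ge0$,
\begin{align}
\Prob[N_A\ge m+1]=\sum_{k\in A}\rho_k\,\Prob[N_{A\setminus k}\ge m]. \label{eq:Nrec}
\end{align}
Taking differences gives the same identity for point probabilities. Hence, for $z\ge0$,
\begin{align}
\Prob[Z_A>z]=\sum_{k\in A}\rho_k\int_{z-1}^{z}\Prob[Z_{A\setminus k}>v]\,dv. \label{eq:Zrec}
\end{align}
Define the rate vectors $\mathbf{r}^{\D}(\brho)$ and $\mathbf{r}^{\M}(\brho)$ by
\begin{align*}
r_k^{\D}(\brho):=\mu\rho_k\,c(\lceil Z_{-k}\rceil),\qquad r_k^{\M}(\brho):=\mu\rho_k\,c(N_{-k})\quad\textrm{[bits/time]}.
\end{align*}
By \eqref{eq:parts} and \eqref{eq:N}, both are continuous on $\Delta_K$. Their best symmetric values are
\begin{align*}
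C_K^{\D}:=\max_{0\le\rho\le1}K\,r_1^{\D}(\rho/K,\ldots,\rho/K),\qquad C_K^{\M}:=\max_{0\le\rho\le1}K\,r_1^{\M}(\rho/K,\ldots,\rho/K).
\end{align*}
Inequalities between vectors are coordinatewise.

\subsection{Deterministic Service and the Best Server}
\begin{lem}\label{lem:det}
For any independent sources with $\rho<1$, any service distribution with mean $1/\mu$, and any $A$, the queue-length $Q^A$ is stochastically at least $\lceil Z_A\rceil$. If service is deterministic and the sources are periodic with $\max_k\rho_k<1/K$, then $Q^A$ has the law of $\lceil Z_A\rceil$, and $\hat Q_k$ has the law of $\lceil Z_{-k}\rceil$.
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:det}.
\end{IEEEproof}

\begin{thm}\label{thm:det}
Assume (C1) and (C2), and fix $K$ and $\mu$.
\begin{enumerate}
\item[(a)] For every service distribution with mean $1/\mu$, each achievable $\bR$ satisfies $\bR\le\mathbf{r}^{\D}(\brho)$ for some $\brho\in\Delta_K$, and $C_K\le C_K^{\D}$.
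\item[(b)] For deterministic service, $C_K=C_K^{\D}$.
\item[(c)] Suppose each user is restricted to $\lambda_k\le\mu/K$. Then the capacity region for deterministic service is
\begin{align*}
\bigcup_{\brho\in[0,1/K]^K}\bigl\{\bR\in\mathbb{R}_+^K:\ \bR\le\mathbf{r}^{\D}(\brho)\bigr\},
\end{align*}
and it contains the restricted capacity region of every service distribution with mean $1/\mu$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lem.~\ref{lem:det} and \eqref{eq:compare}, condition \eqref{eq:outer} implies $\bR\le\mathbf{r}^{\D}(\brho)$. The sets $\Delta_K$ and $[0,1/K]^K$ are compact and $\mathbf{r}^{\D}$ is continuous, so taking closures adds nothing. This proves the outer bounds in (a) and (c).

Suppose $(R,\ldots,R)\le\mathbf{r}^{\D}(\brho)$, and let $k$ be a user of smallest load. Then $\rho_k\le1/K$. By \eqref{eq:N}, lowering all other loads to $\rho_k$ makes $N_{-k}$, and hence $\lceil Z_{-k}\rceil$, stochastically smaller. So $KR\le K\,r_k^{\D}(\rho_k,\ldots,\rho_k)\le C_K^{\D}$, which completes (a).

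Now let service be deterministic. Take periodic sources whose loads lie in $(0,1/K)$ and are linearly independent over the rationals. Their phases form an ergodic linear flow on the torus, so the sources are jointly ergodic. By Prop.~\ref{prop:coding}(b) and Lem.~\ref{lem:det}, they achieve $\mathbf{r}^{\D}(\brho)$. Such load vectors are dense in $[0,1/K]^K$, so $\mathbf{r}^{\D}(\brho)$ is achievable on this whole cube. This gives (b) and (c).
\end{IEEEproof}

In \cite{SeoCV2019}, deterministic service is shown to be best for Poisson or asymptotically Poisson arrivals when channel quality steps down once, between queue-lengths $1$ and $2$. Thm.~\ref{thm:det} optimizes the server and all dispatch processes jointly, for every $K$ and every channel family satisfying (C1) and (C2).

\begin{exam}
Let a job deliver one bit without error if it finds the system empty, and be erased otherwise. Then $c(Q)=\Prob[Q=0]$, and $C^*=\max_\rho\mu\rho(1-\rho)=\mu/4$ for every service distribution. For deterministic service and $K\ge2$,
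\begin{align*}
C_K=\max_{0\le\rho\le1}\mu\rho\Bigl(1-\frac{K-1}{K}\rho\Bigr)=\frac{\mu}{4}+\frac{\mu}{4(K-1)}.
\end{align*}
So the order $1/K$ in Thm.~\ref{thm:region} cannot be improved. With a common clock, the users could take turns and approach sum rate $\mu$. For large $K$, the lack of a clock thus costs a factor of four.
\end{exam}

\subsection{Exponential Service}
For a load vector with total load $\rho\in(0,1)$, put
\begin{align*}
\kappa:=(1-\sqrt\rho)^2,\qquad \epsilon(\brho):=3\kappa^{-3/2}\exp\Bigl(-\frac{\kappa}{\max_k\rho_k}\Bigr).
\end{align*}

\begin{lem}\label{lem:exp}
Let service be exponential. For any independent sources with $\rho<1$ and any $A$, the queue-length $Q^A$ is stochastically at least $N_A$. If the sources are periodic, then for all $k$ and $n$,
\begin{align*}
\Prob[N_{-k}\ge n]\le\Prob[\hat Q_k\ge n]\le\Prob[N_{-k}\ge n]+\epsilon(\brho).
\end{align*}
\end{lem}
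\begin{IEEEproof}
See App.~\ref{app:exp}.
\end{IEEEproof}

With equal loads, $\Prob[N_{-k}\ge n]=\rho^n\prod_{i=1}^n(1-i/K)$, whereas $\Prob[Q^*_\lambda\ge n]=\rho^n$. For fixed $n$ and $\rho$ the ratio is $1-n(n+1)/(2K)+O(K^{-2})$. So Lem.~\ref{lem:exp} shows that the term $7n^2w$ in Thm.~\ref{thm:poisson} is optimal up to the numerical constant.

\begin{thm}\label{thm:exp}
Assume (C1) and (C2), and let service be exponential.
\begin{enumerate}
\item[(a)] Each achievable $\bR$ satisfies $\bR\le\mathbf{r}^{\M}(\brho)$ for some $\brho\in\Delta_K$.
\item[(b)] For each $\brho\in\Delta_K$ with $0<\rho<1$, the rates $R_k=\bigl(r_k^{\M}(\brho)-\mu\rho_k\,\cmax\,\epsilon(\brho)\bigr)^+$ are achievable.
\item[(c)] We have $C_K\le C_K^{\M}$. If saturating the server is not optimal, in the sense that $C^*>\mu\max_PI(P,W_B)$, then there is $\beta>0$ such that $C_K\ge C_K^{\M}-e^{-\beta K}$ for all large $K$.
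\end{enumerate}
\end{thm}
\begin{IEEEproof}
Parts (a) and (b) and the bound $C_K\le C_K^{\M}$ follow by the proof of Thm.~\ref{thm:det}, with Lem.~\ref{lem:exp} in place of Lem.~\ref{lem:det}. For (b), note that \eqref{eq:compare} gives $c(\hat Q_k)\ge c(N_{-k})-\cmax\epsilon(\brho)$ for periodic sources, and that $\epsilon$ is continuous.

By \eqref{eq:parts}, as $K\to\infty$ the function $\rho\mapsto K\,r_1^{\M}(\rho/K,\ldots,\rho/K)$ converges uniformly on $[0,1]$ to
\begin{align*}
\mu\rho\,\max_P\Bigl[I(P,W_0)-\sum_{n=1}^B\delta_n(P)\rho^n\Bigr].
\end{align*}
This limit is continuous, has maximum $C^*$, vanishes at $\rho=0$, and equals $\mu\max_PI(P,W_B)$ at $\rho=1$. Under the hypothesis of (c), there is thus $\rho_0<1$ such that the maximizers defining $C_K^{\M}$ lie in $(0,\rho_0]$ for all large $K$. At such a maximizer, $\kappa\ge(1-\sqrt{\rho_0})^2$ and $\max_k\rho_k\le1/K$. Part (b) then gives the claim.
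\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
When channel quality falls with the queue-length and the decoders know the queue-lengths, the $\M/\GI/1$ capacity at the best load is the fundamental limit for many unsynchronized users with small shares, whatever the service distribution. The converse holds over all independent stationary dispatch processes, and Poisson dispatch attains the limit. For a fixed number of users, periodic dispatch with a deterministic server gives the largest symmetric capacity among all dispatch processes and all service distributions of the same mean.

For fixed $K$ and general service, Thm.~\ref{thm:region} determines $C_K$ only up to $O(1/K)$. For deterministic service, the full region without the restriction $\lambda_k\le\mu/K$ is also open. Our converses rely on the independence and stationarity of the dispatch processes, so they do not cover feedback or shared slot boundaries. It would be interesting to know how much of the synchronized capacity these resources recover.

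\appendices
\section{Proof of Prop.~\ref{prop:coding}}\label{app:coding}
(a) Fix a scheme with error probabilities at most $\eta\le1/2$, and fix a user $k$. Let $T$ consist of $\omega_1,\ldots,\omega_K$ and all service times, and reveal $T$ to the decoder. It is independent of $M_k$, and it determines the queue-lengths $Q_1,\ldots,Q_{n_k}$ found by the jobs of the block. Given $T$, the channel is memoryless. Let $P_i$ be the conditional law of the $i$th input symbol given $T$. It is a function of $\omega_k$ alone. With $H_2$ the binary entropy, Fano's inequality gives
\begin{align*}
(1-\eta)\log|\mathcal{M}_k|-H_2(\eta)\le I(M_k;Y^{n_k}|T)\le\sum_{i=1}^{n_k}\E\,[I(P_i,W_{Q_i})].
\end{align*}

Condition on $\omega_k$. This fixes $P_i$ and the epoch of the $i$th job, while system $-k$ keeps its stationary law. By Lem.~\ref{lem:mono},
\begin{align*}
\Prob[Q_i\ge n\mid\omega_k]\ge\Prob[Q^{-k}\ge n]\quad\textrm{for all }n.
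\end{align*}
By (C1), it follows that $\E[I(P_i,W_{Q_i})\mid\omega_k]\le c(Q^{-k})$. Hence the rate $R_k$ of the scheme satisfies
\begin{align*}
(1-\eta)R_k\le\lambda_k\,c(Q^{-k})+\mu H_2(\eta).
\end{align*}
So the vector with entries $((1-\eta)R_k-\mu H_2(\eta))^+$ satisfies \eqref{eq:outer} for the sources of the scheme. Letting $\eta\to0$ proves (a), with or without a restriction on the dispatch rates.

(b) Attaching i.i.d.\ service times to jointly ergodic sources gives an ergodic marked point process, and the queue-length is a stationary functional of it \cite{FrankenKAS1982}. Let the block of user $k$ be its first $n$ jobs after time $0$. By the ergodic theorem, the empirical distribution of $Q_1,\ldots,Q_n$ converges almost surely to the law of $\hat Q_k$.

Draw the inputs i.i.d.\ from a distribution $P$ attaining $c(\hat Q_k)$. Given the queue-lengths, the information density is a sum of independent terms with means $I(P,W_{Q_i})$. Their variances are uniformly bounded because the alphabets are finite. So the normalized information density converges in probability to $c(\hat Q_k)$, and every smaller rate per symbol is achievable \cite{VerduH1994}. The queue-lengths do not depend on the symbols sent, so all users can do this at once.

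\section{Proof of Thm.~\ref{thm:poisson}}\label{app:poisson}
Put $w_k:=\lambda_k/\lambda$. For a bounded function $v$ on $[0,\infty)$, define
\begin{align*}
(\cH v)(y):=\int_0^\infty\lambda e^{-\lambda t}v(y+t)\,dt,\qquad \alpha:=(\cH\bar F)(0),\qquad \cF v:=\frac{(\cH v)(0)}{1-\alpha}\,\cH\bar F.
\end{align*}
By Jensen's inequality,
\begin{align}
1-\alpha=\E[e^{-\lambda S}]\ge e^{-\rho}>e^{-1}. \label{eq:alpha}
\end{align}
The operators $\cH$ and $\cF$ are linear and preserve inequalities. If $v$ is bounded and Lipschitz, integration by parts gives
\begin{align}
\cH(v-v'/\lambda)=v. \label{eq:resolvent}
\end{align}

\emph{Step 1: The Poisson recursion.} Let $J_n^*$ be the function $J_n$ for a single Poisson source of rate $\lambda$. Poisson arrivals see time averages, so $\Lambda[x_n>y]=\lambda\Prob[x_n>y]$. By Lem.~\ref{lem:balance}, for $n\ge1$ and almost every $y$,
\begin{align*}
J_{n+1}^*(y)-\frac1\lambda(J_{n+1}^*)'(y)=J_n^*(y)+\bar F(y)\,J_{n+1}^*(0).
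\end{align*}
By \eqref{eq:resolvent}, $J_{n+1}^*=\cH J_n^*+J_{n+1}^*(0)\,\cH\bar F$. At $y=0$ this reads $J_{n+1}^*(0)=(\cH J_n^*)(0)/(1-\alpha)$. Therefore
\begin{align}
J_{n+1}^*=(\cH+\cF)J_n^*. \label{eq:poissonrec}
\end{align}

\emph{Step 2: An inequality for general sources.} Fix $A$ and $n\ge1$. By \eqref{eq:flow}, $J_{n+1}^A$ is Lipschitz. By \eqref{eq:flow}, \eqref{eq:others}, and \eqref{eq:split}, for almost every $y$,
\begin{align*}
-(J_{n+1}^A)'(y)=\Lambda^A[x_n>y]\ge\sum_{k\in A}\lambda_k\Bigl[J_n^{A\setminus k}(y)-J_{n+1}^{A\setminus k}(y)+\bar F(y)\,J_{n+1}^{A\setminus k}(0)\Bigr].
\end{align*}
To handle the negative term, note that $(x_n-y)^+$ is increasing. So \eqref{eq:flow} and \eqref{eq:subset} give $J_{n+1}^{A\setminus k}(y)\le J_{n+1}^A(y)$, and hence $\sum_{k\in A}\lambda_kJ_{n+1}^{A\setminus k}(y)\le\lambda J_{n+1}^A(y)$. Thus
\begin{align*}
J_{n+1}^A(y)-\frac1\lambda(J_{n+1}^A)'(y)\ge\sum_{k\in A}w_k\Bigl[J_n^{A\setminus k}(y)+\bar F(y)\,J_{n+1}^{A\setminus k}(0)\Bigr].
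\end{align*}

For a function $h=(h^A)_{A\subset[K]}$ of the set of users, define the deletion operator
\begin{align*}
(\cD h)^A:=\sum_{k\in A}w_k\,h^{A\setminus k}.
\end{align*}
It preserves inequalities, and $\cD^{K+1}=0$. It acts on the variable $A$, so it commutes with $\cH$ and $\cF$, which act on $y$. Applying $\cH$ to the last inequality and using \eqref{eq:resolvent}, we get, for all $A$ and all $y\ge0$,
\begin{align}
J_{n+1}\ge\cD\cH J_n+\bigl(\cD J_{n+1}(0)\bigr)\,\cH\bar F. \label{eq:key}
\end{align}

\emph{Step 3: Solving the inequality.} At $y=0$, \eqref{eq:key} reads $J_{n+1}(0)\ge\cD(\cH J_n)(0)+\alpha\cD J_{n+1}(0)$. Iterating this $K+1$ times gives
\begin{align*}
J_{n+1}(0)\ge\frac{\cG(\cH J_n)(0)}{1-\alpha},\qquad\textrm{where}\quad\cG:=\sum_{i\ge1}(1-\alpha)\alpha^{i-1}\cD^i.
\end{align*}
Substituting into \eqref{eq:key} yields
\begin{align}
J_{n+1}\ge\cD(\cH+\cG\cF)J_n. \label{eq:genrec}
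\end{align}

Let $\one$ be the set function identically equal to $1$, and put $d_n:=\cD^n\cG^{n-1}\one$. We claim that for all $A$, $y$, and $n\ge1$,
\begin{align}
J_n^A(y)\ge d_n^A\,J_n^*(y). \label{eq:claim}
\end{align}
For $n=1$, \eqref{eq:flow} gives $J_1^A(y)=\sum_{k\in A}\lambda_k\E[(S-y)^+]=(\cD\one)^AJ_1^*(y)$. Next, $\cD\one\le\one$ implies $\cG\one\le\one$, so $\cG d_n=\cD^n\cG^{n-1}(\cG\one)\le d_n$. If \eqref{eq:claim} holds for $n$, then \eqref{eq:genrec} and \eqref{eq:poissonrec} give
\begin{align*}
J_{n+1}\ge(\cD d_n)\,\cH J_n^*+(\cD\cG d_n)\,\cF J_n^*\ge(\cD\cG d_n)\,(\cH+\cF)J_n^*=d_{n+1}J_{n+1}^*.
\end{align*}
This proves \eqref{eq:claim}.

\emph{Step 4: The birthday bound.} Draw $m$ users independently from the distribution $(w_j)_{j\in[K]}$. Then $(\cD^m\one)^A$ is the probability that they are distinct and all belong to $A$. For $A=-k$, the union bound gives
\begin{align*}
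(\cD^m\one)^{-k}\ge1-mw_k-\binom m2\sum_jw_j^2\ge1-\frac{m(m+1)}2\,w.
\end{align*}
By the definition of $\cG$, we have $d_n=\E[\cD^L\one]$, where $L$ is $n$ plus a sum of $n-1$ independent geometric variables on $\{1,2,\ldots\}$. By \eqref{eq:alpha}, each of these has mean $1/(1-\alpha)\le e$ and variance $\alpha/(1-\alpha)^2\le e(e-1)$. Hence
\begin{align*}
\E[L(L+1)]&\le\bigl((1+e)n-e\bigr)\bigl((1+e)n-e+1\bigr)+(n-1)e(e-1)\\
&=(1+e)^2n^2-(e^2+2e-1)n\ \le\ 14n^2.
\end{align*}
So $d_n^{-k}\ge1-7n^2w$. Taking $A=-k$ and $y=0$ in \eqref{eq:claim} completes the proof.

\section{Proof of Lem.~\ref{lem:det}}\label{app:det}
Choose the time unit so that $\mu=1$, and thus $\lambda_k=\rho_k$. The function $\psi(a):=\E[(S-a)^+]$ is nonincreasing and $1$-Lipschitz on $[0,\infty)$, with $\psi(0)=1$ and $\psi(\infty)=0$. We replace the unfinished work $x_j$ by its average over $S_j$:
\begin{align*}
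u_j:=\psi(s_j^-)\in[0,1]\quad(j\ge1),\qquad u_0:=1.
\end{align*}
Each $u_j$ is an increasing state variable. Since $S_j$ is independent of the arrival epochs and of $s_j$, \eqref{eq:flow} with $y=0$ gives
\begin{align}
\Prob[Q^A\ge n+1]=\Lambda^A[x_n]=\Lambda^A[u_n],\qquad n\ge0. \label{eq:Qu}
\end{align}

\emph{Lower bound.} Fix $n\ge1$ and $y\in[0,1)$, and let $\xi:=(u_n-y)^+$. An arrival replaces $u_n$ by $u_{n-1}$. Between arrivals, $s_n$ decreases at unit rate, so for almost every time
\begin{align}
-\xi'\le\one_{\{s_n\le0,\ u_n>y\}}. \label{eq:slope}
\end{align}
By \eqref{eq:rcl},
\begin{align*}
\Prob^A[s_n\le0,\ u_n>y]\ge\Lambda^A\bigl[(u_{n-1}-y)^+-(u_n-y)^+\bigr].
\end{align*}
On $\{s_n>0\}$ we have $u_n=1>y$, and this event has probability $\Lambda^A[u_n]$ by \eqref{eq:events} and \eqref{eq:Qu}. Adding the two contributions,
\begin{align*}
\Prob^A[u_n>y]\ge\Lambda^A\bigl[\min\{u_n,y\}+(u_{n-1}-y)^+\bigr].
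\end{align*}
The variable in brackets is increasing, so \eqref{eq:others} gives
\begin{align}
\Prob^A[u_n>y]\ge\sum_{k\in A}\rho_k\left[\int_0^y\Prob^{A\setminus k}[u_n>v]\,dv+\int_y^1\Prob^{A\setminus k}[u_{n-1}>v]\,dv\right]. \label{eq:urec}
\end{align}

We now show by induction on $|A|$ that
\begin{align}
\Prob^A[u_n>y]\ge\Prob[Z_A>n-1+y]\quad\textrm{for all }n\ge0,\ y\in[0,1). \label{eq:uZ}
\end{align}
For $n=0$ both sides equal $1$. For $A=\emptyset$ and $n\ge1$ both sides equal $0$. Otherwise, by the induction hypothesis, the right side of \eqref{eq:urec} is at least
\begin{align*}
\sum_{k\in A}\rho_k\int_{n-2+y}^{n-1+y}\Prob[Z_{A\setminus k}>v]\,dv,
\end{align*}
which equals $\Prob[Z_A>n-1+y]$ by \eqref{eq:Zrec}. This proves \eqref{eq:uZ}. By \eqref{eq:Qu}, \eqref{eq:others}, \eqref{eq:uZ}, and \eqref{eq:Zrec}, for $n\ge0$,
\begin{align}
\Prob[Q^A\ge n+1]\ge\sum_{k\in A}\rho_k\,\E^{A\setminus k}[u_n]\ge\sum_{k\in A}\rho_k\int_{n-1}^n\Prob[Z_{A\setminus k}>v]\,dv=\Prob[Z_A>n]. \label{eq:QZ}
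\end{align}
Since $\{Z_A>n\}=\{\lceil Z_A\rceil\ge n+1\}$, this is the stated lower bound.

\emph{Equality.} Let $S\equiv1$, and let the sources be periodic with periods $1/\rho_k>K$. Then $\psi(a)=(1-a)^+$, so $u_j=x_j$ and \eqref{eq:slope} is an equality.

We claim that a job of user $k\in A$, arriving at time $t$, finds the same vector $(x_j)_{j\ge1}$ in systems $A$ and $A\setminus k$. If system $A$ is empty at $t$, then so is system $A\setminus k$. Otherwise, let $t_0<t$ be the last arrival that found system $A$ empty. Each user sends at most one job in $[t_0,t_0+K]$, so at most $K$ units of work arrive in this interval, and the busy period ends by time $t_0+K$. Hence $t<t_0+K$, and user $k$ sent no job in $[t_0,t)$. The two systems are empty at $t_0$ and receive the same jobs in $[t_0,t)$, which proves the claim.

System $A\setminus k$ is stationary and independent of $\Phi_k$. By the claim, \eqref{eq:others} is therefore an equality for all functions of $(x_j)_{j\ge1}$. It follows that \eqref{eq:urec}, \eqref{eq:uZ}, and \eqref{eq:QZ} are equalities, so $Q^A$ has the law of $\lceil Z_A\rceil$. It also follows that $\hat Q_k$ has the law of $Q^{-k}$, and hence that of $\lceil Z_{-k}\rceil$.

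\section{Proof of Lem.~\ref{lem:exp}}\label{app:exp}
Again let $\mu=1$. For exponential service, $\E[(S-a)^+]=\Prob[S>a]$ for $a\ge0$. Averaging over $S_n$ in \eqref{eq:flow} therefore gives
\begin{align}
\Prob[Q^A\ge n+1]=\Lambda^A[x_n]=\sum_{k\in A}\Lambda_k^A[Q\ge n],\qquad n\ge0. \label{eq:cross}
\end{align}
By \eqref{eq:others}, the right side is at least $\sum_{k\in A}\rho_k\Prob[Q^{A\setminus k}\ge n]$. Induction on $n$ with \eqref{eq:Nrec} gives $\Prob[Q^A\ge n]\ge\Prob[N_A\ge n]$. One more use of \eqref{eq:others} gives the lower bound for $\hat Q_k$.

Now let the sources be periodic. Couple all the systems by letting each job keep its own service time. Consider the full system as seen from a typical job of user $k$, placed at time $0$. The previous job of this user has age $t_k:=1/\rho_k$, and the phases of the other users are independent and uniform. Define the event
\begin{align*}
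E_k:=\{S_1+\cdots+S_m\ge\tau_m\textrm{ for some $m$ with }\tau_m\ge t_k\}.
\end{align*}
If the full system is busy at time $0$ and its busy period began with job $m$, then $S_1+\cdots+S_m>\tau_m$. So outside $E_k$, the full system, and with it every subsystem, was empty at some time in $(-t_k,0]$. User $k$ sent no job between that time and time $0$. Thus outside $E_k$ the job finds the same queue-length in systems $A$ and $A\setminus k$, for every $A\ni k$. Hence
\begin{align}
\Lambda_k^A[Q\ge n]\le\rho_k\bigl(\Prob[Q^{A\setminus k}\ge n]+\Prob[E_k]\bigr). \label{eq:selfint}
\end{align}

To bound $\Prob[E_k]$, let $\nu(t):=\#\{m:\tau_m\le t\}$ and $\Pi(t):=\#\{m\ge1:S_1+\cdots+S_m<t\}$. The variable $\Pi(t)$ is Poisson with mean $t$ and is independent of $\nu$. User $k$ contributes $\lfloor\rho_kt\rfloor$ to $\nu(t)$. Each other user $j$ independently contributes $\lfloor\rho_jt\rfloor$ plus a Bernoulli variable, with total mean $\rho_jt$. So $\E[z^{\nu(t)}]\le e^{\rho t(z-1)}$ for $z\ge1$.

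On $E_k$ we have $\Pi(t)<\nu(t)$ for some $t\ge t_k$. So $\Pi(t_k+i)\le\nu(t_k+i+1)$ for some integer $i\ge0$. Markov's inequality with $z=\rho^{-1/2}$ gives
\begin{align*}
\Prob[E_k]&\le\sum_{i\ge0}\exp\bigl\{\rho(t_k+i+1)(z-1)+(t_k+i)(z^{-1}-1)\bigr\}\\
&=\frac{e^{\sqrt\rho-\rho}\,e^{-\kappa t_k}}{1-e^{-\kappa}}\ \le\ \eta:=\frac3\kappa\exp\Bigl(-\frac{\kappa}{\max_j\rho_j}\Bigr).
\end{align*}
The last step uses $\sqrt\rho-\rho\le1/4$ and $1-e^{-\kappa}\ge\kappa/2$.

By \eqref{eq:cross}, \eqref{eq:selfint}, \eqref{eq:Nrec}, and induction on $n$,
\begin{align*}
\Prob[Q^A\ge n]\le\Prob[N_A\ge n]+\frac{\rho\,\eta}{1-\rho}\quad\textrm{for all $A$ and $n$}.
\end{align*}
Using \eqref{eq:selfint} with $A=[K]$, we obtain $\Prob[\hat Q_k\ge n]\le\Prob[N_{-k}\ge n]+\eta/(1-\rho)$. Finally, $1-\rho\ge\sqrt\kappa$, so $\eta/(1-\rho)\le\epsilon(\brho)$.

\begin{thebibliography}{99}

\bibitem{ChatterjeeSV2017}
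A.~Chatterjee, D.~Seo, and L.~R. Varshney, ``Capacity of systems with queue-length dependent service quality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, pp. 3950--3963, 2017.

\bibitem{SeoCV2019}
D.~Seo, A.~Chatterjee, and L.~R. Varshney, ``On multiple-access in queue-length sensitive systems,'' arXiv:1905.13099, 2019.

\bibitem{MasseyM1985}
J.~L. Massey and P.~Mathys, ``The collision channel without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, pp. 192--204, 1985.

\bibitem{Verdu1989}
S.~Verd\'u, ``Multiple-access channels with memory with and without frame synchronism,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~3, pp. 605--619, 1989.

\bibitem{AnantharamV1996}
V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp. 4--18, 1996.

\bibitem{MandayamJC2020}
P.~Mandayam, K.~Jagannathan, and A.~Chatterjee, ``The classical capacity of additive quantum queue-channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~2, pp. 432--444, 2020.

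\bibitem{Grigelionis1963}
B.~Grigelionis, ``On the convergence of sums of random step processes to a Poisson process,'' \emph{Theory Probab. Appl.}, vol.~8, no.~2, pp. 177--182, 1963.

\bibitem{CaoR2002}
J.~Cao and K.~Ramanan, ``A Poisson limit for buffer overflow probabilities,'' in \emph{Proc. IEEE INFOCOM}, 2002.

\bibitem{Hajek1983}
B.~Hajek, ``The proof of a folk theorem on queuing delay with applications to routing in networks,'' \emph{J. ACM}, vol.~30, no.~4, pp. 834--851, 1983.

\bibitem{Rolski1981}
T.~Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~13, no.~3, pp. 603--618, 1981.

\bibitem{BlaszczyszynY2009}
B.~B{\l}aszczyszyn and D.~Yogeshwaran, ``Directionally convex ordering of random measures, shot noise fields, and some applications to wireless communications,'' \emph{Adv. Appl. Probab.}, vol.~41, no.~3, pp. 623--646, 2009.

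\bibitem{Miyazawa1976}
M.~Miyazawa, ``Stochastic order relations among GI/G/1 queues with a common traffic intensity,'' \emph{J. Oper. Res. Soc. Japan}, vol.~19, pp. 193--208, 1976.

\bibitem{AsmussenFRS1995}
S.~Asmussen, A.~Frey, T.~Rolski, and V.~Schmidt, ``Does Markov-modulation increase the risk?'' \emph{ASTIN Bull.}, vol.~25, no.~1, pp. 49--66, 1995.

\bibitem{FrankenKAS1982}
P.~Franken, D.~K\"onig, U.~Arndt, and V.~Schmidt, \emph{Queues and Point Processes}. New York: John Wiley \& Sons, 1982.

\bibitem{NorrosRSV1991}
I.~Norros, J.~W. Roberts, A.~Simonian, and J.~T. Virtamo, ``The superposition of variable bit rate sources in an ATM multiplexer,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~9, no.~3, pp. 378--387, 1991.

\bibitem{OttS1991}
T.~J. Ott and J.~G. Shanthikumar, ``On a buffer problem for packetized voice with an $N$-periodic strongly interchangeable input process,'' \emph{J. Appl. Probab.}, vol.~28, 1991.

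\bibitem{Hajek1994}
B.~Hajek, ``A queue with periodic arrivals and constant service rate,'' in \emph{Probability, Statistics and Optimisation}, F.~P. Kelly, Ed. Chichester: John Wiley \& Sons, 1994.

\bibitem{Loynes1962}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3, pp. 497--520, 1962.

\bibitem{Wolff1982}
R.~W. Wolff, ``Poisson arrivals see time averages,'' \emph{Oper. Res.}, vol.~30, no.~2, pp. 223--231, 1982.

\bibitem{Miyazawa1994}
M.~Miyazawa, ``Rate conservation laws: A survey,'' \emph{Queueing Syst.}, vol.~15, pp. 1--58, 1994.

\bibitem{VerduH1994}
S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp. 1147--1157, 1994.

\end{thebibliography}
\end{document}
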